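# A Short Proof of the Lower Bound for Subspace Estimation on Random Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou, Zhou, Li and Zhang (NeurIPS 2021) determined the optimal rate for estimating the singular spaces of the connectivity matrix of a sparse random bipartite graph. The central result of their paper is a Bayes risk lower bound in operator norm and Frobenius norm. We give a short, self-contained proof of this bound, with the same assumptions, the same support condition and the same constant $1/50$. Our prior lies in the parameter space by construction. For rank at least two, both bounds follow from pairing the estimation error with one test matrix and applying the Cauchy–Schwarz inequality. No packing, concentration inequality or perturbation bound is used.

## 1 Introduction

Lower bounds for subspace estimation usually rest on the geometry of the set of all subspaces. In a random graph the entries of the signal are probabilities, so only some subspaces are available. We consider a bipartite graph with parts of sizes $n_1$ and $n_2$, whose *adjacency matrix* $\mathbf A$ has independent entries

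$$\mathbf A_{ij}\sim\operatorname{Bernoulli}(\mathbf M_{ij}),\qquad (i,j)\in[n_1]\times[n_2].\tag{1}$$

Given $0<p\le 1$ and $\sigma_*>0$, the *connectivity matrix* $\mathbf M$ ranges over

$$\boldsymbol\Theta=\{\mathbf M\in[0,p]^{n_1\times n_2}:\operatorname{rank}(\mathbf M)=r,\ \sigma_r(\mathbf M)\ge\sigma_*\}.$$

The target is the orthogonal projection $\mathbf P_{\mathbf M}$ onto the column space of $\mathbf M$.

Zhou, Zhou, Li and Zhang [11] analyzed a regularized spectral estimator for this problem. Their upper bound combines a known concentration theorem with the Davis–Kahan theorem, and we do not revisit it. Optimality is established by their lower bound [11, Theorem 5], which is the theorem reproved here. Its proof conditions a random sign matrix on being nearly orthogonal, estimates the smallest singular value, and expands the resulting projections. We know of no other proof.

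In Gaussian models, the usual route is a packing of the Grassmann manifold followed by Fano's inequality [1, 3, 6]. Wahl [7, 8] replaces the packing by inequalities of van Trees type. These use equivariance under rotations, which model (1) lacks. For random graphs, Yan and Levin [10] treat the two-to-infinity loss with packings built from Hadamard matrices.

Our argument borrows several ideas.

- Pairing the error with a function whose conditional mean given the data is zero is the method of Weinstein and Weiss [9]. Wahl's work is the closest use of such an argument for projections.
- Treating independent signs one at a time goes back to Assouad [2]. It is combined with the Hellinger distance in [11], and our Lemma 1 is a version of that step.
- Repeated columns appear in [5, 11], and a bounded frame orthogonal to the constant vector appears in [11].
- Stacking a fixed block on a varying block is a standard way to generate subspaces [6]. The recent preprint [4] does this with random signs in a Gaussian model, and continues with a local inverse Lipschitz bound and mutual information.

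Our contribution is the choice of test matrix, together with priors that meet the constraints of the graph model without conditioning.

We use the following notation. The operator, Frobenius and nuclear norms are $\|\cdot\|_{\rm op}$, $\|\cdot\|_{\rm F}$ and $\|\cdot\|_*$, and $\langle\mathbf B,\mathbf C\rangle=\operatorname{tr}(\mathbf B^\top\mathbf C)$. Recall that

$$\langle\mathbf B,\mathbf C\rangle\le\|\mathbf B\|_{\rm op}\|\mathbf C\|_*,\qquad \|\mathbf B\mathbf C^\top\|_*\le\|\mathbf B\|_{\rm F}\|\mathbf C\|_{\rm F}.\tag{2}$$

For vectors, $\|\cdot\|$ is the Euclidean norm, and $\mathbf 1_n$ is the vector of $n$ ones. We write $\sigma_r(\cdot)$ for the $r$th largest singular value, $[n]=\{1,\dots,n\}$, and $a\wedge b=\min\{a,b\}$.

Section 2 states the theorem, sketches the proof and compares it with the original. Section 3 concludes. The complete proof is in Appendix A.

## 2 Singular Space Estimation

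### 2.1 Minimax Lower Bound

Throughout, put

$$\varepsilon=\frac{n_1p}{\sigma_*^2}\wedge1.$$

**Theorem 1.** *Let $1\le r<n_2\le n_1$ and $C_0\ge2000$. Assume that either*

*(a) $r=1$ and $n_1n_2(0.4p)^2\le\sigma_*^2\le n_1n_2(0.6p)^2$, or*

*(b) $1<r\le n_1/C_0$ and $r\sigma_*^2\le n_1n_2p^2/C_0$.*

*Then there is a prior $\pi^*$ under which, with probability one,*

$$\mathbf M\in[0.3p,0.7p]^{n_1\times n_2},\qquad\operatorname{rank}(\mathbf M)=r,\qquad\sigma_r(\mathbf M)\ge\sigma_*,\tag{3}$$

*and under which every estimator $\hat{\mathbf P}=\hat{\mathbf P}(\mathbf A)\in\mathbb R^{n_1\times n_1}$ satisfies*

$$\mathbb E_{\pi^*}\|\hat{\mathbf P}-\mathbf P_{\mathbf M}\|_{\rm op}^2\ge\frac{\varepsilon}{50},\qquad\mathbb E_{\pi^*}\|\hat{\mathbf P}-\mathbf P_{\mathbf M}\|_{\rm F}^2\ge\frac{r\varepsilon}{50}.\tag{4}$$

Taking $\hat{\mathbf P}=\mathbb E_{\pi^*}[\mathbf P_{\mathbf M}\mid\mathbf A]$ gives [11, Theorem 5], with an explicit value for the sufficiently large constant $C_0$. Since $\pi^*$ is supported on $\boldsymbol\Theta$, the two minimax risks over $\boldsymbol\Theta$ are at least $\varepsilon/50$ and $r\varepsilon/50$.

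**Remark 1.** We state (4) for all estimators because the posterior mean need not minimize the Bayes risk in operator norm. This is the form that the minimax conclusion requires.

**Proof Sketch of Theorem 1.** Suppose $r>1$. We take $\mathbf M$ to be the constant matrix $p/2$ plus $\sigma_*\mathbf Y\mathbf V^\top$, where $\mathbf V$ spreads the $r$ columns of $\mathbf Y$ over disjoint groups of columns of $\mathbf M$. The first twentieth of the rows of $\mathbf Y$ is fixed, and these rows alone force $\sigma_r(\mathbf M)\ge\sigma_*$. The other entries are small independent signs, which remain independent given $\mathbf A$.

Let $\mathbf Z$ contain the standardized posterior residuals of these signs, and let $\mathbf Q$ be the projection in $\mathbb R^r$ that removes the constant background. The test matrix is

$$\mathbf T=\mathbf Y\mathbf Q\mathbf Z^\top.$$

Its columns lie in the column space of $\mathbf M$, so $\langle\mathbf P_{\mathbf M},\mathbf T\rangle=\operatorname{tr}\mathbf T$ exactly. Its posterior mean $\mathbf D$ is diagonal, with its trace spread over almost $n_1$ entries. A projection of rank $r$ captures only a fraction $O(r/n_1)$ of that trace. Hence $\mathbf T-\mathbf D$ is correlated with $\mathbf P_{\mathbf M}$, although it is orthogonal to every function of $\mathbf A$. The Cauchy–Schwarz inequality then gives both bounds.

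### 2.2 Comparison with the Original Proof

The table lists the steps for $r>1$ in [11, Appendix E] and what takes their place.

| Step in [11] | Present proof |
|---|---|
| Near orthogonality of a random sign matrix, by Bernstein's inequality, a net, Lipschitz concentration and the Sudakov–Fernique inequality (Lemma 5) | Not needed, since every sign pattern is allowed |
| Perturbation estimate for $\sigma_r(\mathbf M)$ (Lemma 6) | Pythagoras' theorem on the fixed rows |
| Expansion of $\operatorname{tr}(\mathbf P_{\mathbf M}\mathbf P_{\mathbf M'})$ through inverse Gram matrices (Lemma 7) | The identity $\mathbf P_{\mathbf M}\mathbf T=\mathbf T$ |
| Transfer of risk from signs to projections (Lemma 8) | Second moments and Cauchy–Schwarz |
| Comparison of the conditioned prior with the product prior | Not needed |
| Bayes risk of one sign (Lemma 9) | Retained, as Lemma 1 below |

We never compute $\mathbf P_{\mathbf M}$ when $r>1$, and we never estimate the distance between two subspaces. Our construction also needs only $r$ columns, whereas the alternating construction in [11] occupies at least $2(r-1)$. It therefore covers the whole stated range $r<n_2$ at once.

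## 3 Conclusion

The lower bound for subspace estimation on random bipartite graphs follows from a posterior variance bound and one exact trace identity. The reason is that the posterior uncertainty is spread over almost $n_1$ independent rows, and a subspace of dimension $r\ll n_1$ cannot absorb it. Beyond the independence of the edges, the Bernoulli model enters the risk calculation only through Lemma 1.

## A Proof of Theorem 1

All random variables below take finitely many values. We write $\mathbb E=\mathbb E_{\pi^*}$ and $\mathbf P=\mathbf P_{\mathbf M}$. Both cases use the following lemma.

**Lemma 1.** *Let $\theta$ be a random vector with finitely many values. Given $\theta=t$, let $B$ have independent Bernoulli coordinates with mean vector $\mu_t\in[0.3p,0.7p]^d$. If $\|\mu_t-\mu_u\|^2\le\kappa p$ for all values $t,u$, then*

$$\mathbb E\|\theta-\mathbb E[\theta\mid B]\|^2\ge(1-1.2\kappa)\,\mathbb E\|\theta-\mathbb E\theta\|^2.$$

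*Proof.* Let $w_t=\mathbb P(\theta=t)$, let $f_t$ be the mass function of $B$ given $\theta=t$, and let $f=\sum_tw_tf_t$. A variance is half the mean squared distance between two independent copies. Applied to the posterior, this gives

$$\mathbb E\|\theta-\mathbb E[\theta\mid B]\|^2=\frac12\sum_{t,u}w_tw_u\|t-u\|^2\sum_x\frac{f_t(x)f_u(x)}{f(x)}.$$

The prior variance is the same expression with the inner sum replaced by $1$, so it suffices to bound that sum from below. Put $\phi(a)=\arcsin\sqrt a$. On $[0.3p,0.7p]$ we have $a(1-a)\ge0.21p$, so $\phi'(a)^2=1/(4a(1-a))\le1.2/p$. By Cauchy–Schwarz and independence,

$$\begin{aligned}\sum_x\frac{f_tf_u}{f}\ge\Big(\sum_x\sqrt{f_tf_u}\Big)^2&=\prod_j\cos^2\big(\phi(\mu_{tj})-\phi(\mu_{uj})\big)\\&\ge1-\sum_j\big(\phi(\mu_{tj})-\phi(\mu_{uj})\big)^2\ge1-1.2\kappa.\qquad\square\end{aligned}$$

### A.1 The Case $r>1$

Set

$$s=r-1,\qquad m=\lceil n_1/20\rceil,\qquad b=n_1-m,\qquad\delta=\sqrt{\varepsilon/(10n_1)}.$$

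Since $n_1\ge2000r$, we have $0.949n_1\le b\le0.95n_1$ and

$$r\le2s,\qquad r<m,\qquad r\le b/1000,\qquad0.0949\,\varepsilon\le b\delta^2\le0.095.\tag{5}$$

**The prior.** Partition $[n_2]$ into groups $G_1,\dots,G_r$, each of size at least $\lfloor n_2/r\rfloor\ge n_2/(2r)$. Let the $k$th column of $\mathbf V\in\mathbb R^{n_2\times r}$ be the indicator of $G_k$ divided by $\sqrt{|G_k|}$. Then $\mathbf V^\top\mathbf V=\mathbf I_r$ and $\mathbf 1_{n_2}=\mathbf V\mathbf g$, where $g_k=\sqrt{|G_k|}$.

Let $\mathbf H\in\mathbb R^{m\times r}$ consist of the first $r$ nonconstant vectors of the discrete cosine basis,

$$\mathbf H_{ik}=\sqrt{2/m}\,\cos\frac{\pi k(2i-1)}{2m},$$

so that $\mathbf H^\top\mathbf H=\mathbf I_r$ and $\mathbf H^\top\mathbf 1_m=0$. Let $\mathbf X\in\{-\delta,\delta\}^{b\times r}$ have independent uniform entries. We define $\pi^*$ by

$$\mathbf Y=\begin{pmatrix}\mathbf H\\\mathbf X\end{pmatrix},\qquad\mathbf M=\frac p2\mathbf 1_{n_1}\mathbf 1_{n_2}^\top+\sigma_*\mathbf Y\mathbf V^\top=\Big(\frac p2\mathbf 1_{n_1}\mathbf g^\top+\sigma_*\mathbf Y\Big)\mathbf V^\top.\tag{6}$$

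Every entry of $\mathbf Y$ has absolute value at most $\sqrt{40/n_1}$. Hence, by (b),

$$|\mathbf M_{ij}-p/2|\le\sigma_*\sqrt{\frac{40}{n_1}\cdot\frac{2r}{n_2}}\le p\sqrt{80/C_0}\le0.2p.$$

By (6), $\mathbf M$ has rank at most $r$. For $\mathbf x\in\mathbb R^r$, the first $m$ coordinates of $\mathbf M\mathbf V\mathbf x$ form the orthogonal sum $\frac p2(\mathbf g^\top\mathbf x)\mathbf 1_m+\sigma_*\mathbf H\mathbf x$. Thus $\|\mathbf M\mathbf V\mathbf x\|\ge\sigma_*\|\mathbf x\|$, and so $\sigma_r(\mathbf M)\ge\sigma_*$. This proves (3).

**The test matrix.** The pairs $\big(\mathbf Y_{ik},(\mathbf A_{ij})_{j\in G_k}\big)$ are independent over $(i,k)\in[n_1]\times[r]$. Therefore the entries of $\mathbf Y$ are independent given $\mathbf A$, and the posterior of each depends only on the observations in its own pair.

For $i>m$, flipping $\mathbf Y_{ik}$ moves the mean vector of these observations by a squared distance $4\sigma_*^2\delta^2\le0.4p$. Lemma 1 gives

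$$v_{ik}:=\mathbb E\big(\mathbf Y_{ik}-\mathbb E[\mathbf Y_{ik}\mid\mathbf A]\big)^2\ge0.52\,\delta^2\ge(0.72\,\delta)^2.$$

Define $\mathbf Z\in\mathbb R^{n_1\times r}$ by $\mathbf Z_{ik}=0$ for $i\le m$ and

$$\mathbf Z_{ik}=\frac{\mathbf Y_{ik}-\mathbb E[\mathbf Y_{ik}\mid\mathbf A]}{\sqrt{v_{ik}}}\qquad\text{for }i>m.$$

Each of the latter entries is a function of its own pair, with mean zero and variance one. Let

$$\mathbf Q=\mathbf I_r-\frac{\mathbf g\mathbf g^\top}{\|\mathbf g\|^2},\qquad\mathbf T=\mathbf Y\mathbf Q\mathbf Z^\top,\qquad\mathbf D=\mathbb E[\mathbf T\mid\mathbf A].$$

Here $\mathbf Q$ is an orthogonal projection of rank $s$. By (6), $\sigma_*\mathbf Y\mathbf Q=\mathbf M\mathbf V\mathbf Q$, and therefore

$$\mathbf P\mathbf T=\mathbf T.\tag{7}$$

By conditional independence, $\mathbb E[\mathbf Y_{ik}\mathbf Z_{jl}\mid\mathbf A]=0$ unless $(i,k)=(j,l)$. So $\mathbf D$ is diagonal, its first $m$ diagonal entries vanish, and for $i>m$,

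$$\mathbf D_{ii}=\sum_{k=1}^r\mathbf Q_{kk}\frac{\operatorname{Var}(\mathbf Y_{ik}\mid\mathbf A)}{\sqrt{v_{ik}}}.$$

The weights $\mathbf Q_{kk}$ are nonnegative and sum to $s$. The conditional variance is at most $\delta^2$ and has mean $v_{ik}$. Consequently,

$$0\le\mathbf D_{ii}\le1.4\,s\delta,\qquad\mathbb E\mathbf D_{ii}\ge0.72\,s\delta\qquad(i>m).\tag{8}$$

**Correlation with the error.** Let

$$\Gamma=\mathbb E\langle\mathbf P-\hat{\mathbf P},\mathbf T-\mathbf D\rangle.$$

The estimator contributes nothing to $\Gamma$, because $\mathbb E[\mathbf T-\mathbf D\mid\mathbf A]=0$. By (7), $\mathbb E\langle\mathbf P,\mathbf T\rangle=\mathbb E\operatorname{tr}\mathbf T=\mathbb E\operatorname{tr}\mathbf D$. The diagonal entries of $\mathbf P$ are nonnegative and sum to $r$, so (8) and (5) give

$$\Gamma=\mathbb E\operatorname{tr}\mathbf D-\mathbb E\sum_i\mathbf P_{ii}\mathbf D_{ii}\ge(0.72b-1.4r)s\delta\ge0.718\,bs\delta.$$

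Using (5) again,

$$\Gamma^2\ge0.048\,\varepsilon bs^2.\tag{9}$$

It remains to bound the size of $\mathbf T-\mathbf D$. For both norms we use

$$\|\mathbf Y\mathbf Q\|_{\rm F}^2\le\|\mathbf H\mathbf Q\|_{\rm F}^2+\|\mathbf X\|_{\rm F}^2=s+br\delta^2\le1.19s.\tag{10}$$

**For Frobenius norm.** Write the rows of $\mathbf Y$ and $\mathbf Z$ as column vectors $\mathbf y_i$ and $\mathbf z_j$. Then $\mathbf T_{ij}=\mathbf y_i^\top\mathbf Q\mathbf z_j$, which vanishes for $j\le m$. For $j>m$ we have $\mathbb E\,\mathbf z_j\mathbf z_j^\top=\mathbf I_r$, and $\mathbf z_j$ is independent of $\mathbf y_i$ when $i\ne j$. Hence

$$\mathbb E\mathbf T_{ij}^2=\mathbb E\|\mathbf Q\mathbf y_i\|^2\quad(i\ne j),\qquad\mathbb E\mathbf T_{jj}^2\le r\delta^2\,\mathbb E\|\mathbf Q\mathbf z_j\|^2=r\delta^2s\le0.01s.$$

Summing and using (10), we get $\mathbb E\|\mathbf T-\mathbf D\|_{\rm F}^2\le\mathbb E\|\mathbf T\|_{\rm F}^2\le1.2\,bs$. By Cauchy–Schwarz and (9),

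$$\mathbb E\|\hat{\mathbf P}-\mathbf P\|_{\rm F}^2\ge\frac{\Gamma^2}{1.2\,bs}\ge\frac{s\varepsilon}{25}\ge\frac{r\varepsilon}{50}.$$

**For operator norm.** We have $\mathbf T=(\mathbf Y\mathbf Q)(\mathbf Z\mathbf Q)^\top$ and $\mathbb E\|\mathbf Z\mathbf Q\|_{\rm F}^2=bs$. So (2) and (10) give $(\mathbb E\|\mathbf T\|_*^2)^{1/2}\le1.1\,s\sqrt b$. By (8) and (5), $\|\mathbf D\|_*\le1.4\,bs\delta\le0.44\,s\sqrt b$. The triangle inequality yields

$$\mathbb E\|\mathbf T-\mathbf D\|_*^2\le1.54^2\,bs^2\le2.4\,bs^2.$$

By (2), Cauchy–Schwarz and (9),

$$\mathbb E\|\hat{\mathbf P}-\mathbf P\|_{\rm op}^2\ge\frac{\Gamma^2}{2.4\,bs^2}\ge\frac{\varepsilon}{50}.$$

### A.2 The Case $r=1$

Here $n_1$ may be as small as $2$, so we use perturbations that sum to zero exactly. Let

$$c=\frac{\sigma_*}{p\sqrt{n_1n_2}}\in[0.4,0.6],\qquad\tau=0.18\sqrt\varepsilon.$$

Split $[n_1]$ into pairs, with one triple if $n_1$ is odd. Choose $\boldsymbol\xi\in\mathbb R^{n_1}$ independently on these blocks. On a pair it is a uniform rearrangement of $(1,-1)$. On the triple it is a uniform rearrangement of $(1,1,-2)/\sqrt2$ if $c\ge1/2$, and of $(-1,-1,2)/\sqrt2$ otherwise. Then $\mathbb E\boldsymbol\xi=0$, $\mathbf 1_{n_1}^\top\boldsymbol\xi=0$ and $\|\boldsymbol\xi\|^2=n_1$. Define $\pi^*$ by

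$$\mathbf u=\sqrt{1-\tau^2}\,\mathbf 1_{n_1}+\tau\boldsymbol\xi,\qquad\mathbf M=cp\,\mathbf u\mathbf 1_{n_2}^\top.$$

Since $\|\mathbf u\|^2=n_1$, the matrix $\mathbf M$ has rank one and $\sigma_1(\mathbf M)=\sigma_*$. For $0\le\tau\le0.18$ we have $\sqrt{1-\tau^2}\ge0.98$ and $\sqrt{1-\tau^2}+\tau\le7/6$. So $u_i\in[0.72,7/6]$ when $c\ge1/2$, and $u_i\in[0.8,1.26]$ when $c<1/2$. In both cases $cu_i\in[0.3,0.7]$, which proves (3).

The blocks of $\boldsymbol\xi$, each taken with its rows of $\mathbf A$, are independent. Two arrangements of one block are at squared distance at most $9$. The corresponding blocks of $\mathbf M$ are therefore at squared Frobenius distance at most

$$9\tau^2c^2p^2n_2=9\tau^2\sigma_*^2/n_1\le0.2916\,p.$$

Applying Lemma 1 to each block and summing gives $\mathbb E\|\boldsymbol\xi-\mathbb E[\boldsymbol\xi\mid\mathbf A]\|^2\ge0.65\,n_1$.

Finally, $\mathbf P=\mathbf u\mathbf u^\top/n_1$, so

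$$\mathbf P\mathbf 1_{n_1}=(1-\tau^2)\mathbf 1_{n_1}+\tau\sqrt{1-\tau^2}\,\boldsymbol\xi.$$

The vector $\hat{\mathbf P}\mathbf 1_{n_1}$ is a function of $\mathbf A$, and the posterior mean minimizes squared Euclidean error. Therefore

$$\mathbb E\|\hat{\mathbf P}-\mathbf P\|_{\rm op}^2\ge\frac{\mathbb E\|\hat{\mathbf P}\mathbf 1_{n_1}-\mathbf P\mathbf 1_{n_1}\|^2}{n_1}\ge0.65\,\tau^2(1-\tau^2)\ge0.65\cdot0.0324\cdot0.96\,\varepsilon\ge\frac{\varepsilon}{50}.$$

The Frobenius norm dominates the operator norm, so both bounds in (4) hold. $\square$
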